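\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\ap}{\mathcal{P}}
\newcommand{\true}{\mathit{tt}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\dia}[1]{\langle #1\rangle}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Rec}{Rec}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\bin}{bin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}

\title{Tight Bounds for Expressing B\"uchi Automata and\\ $\omega$-Regular Expressions in Core PSL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

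\begin{abstract}
We determine the worst-case cost of expressing $\omega$-regular properties in the core fragment of the Property Specification Language (PSL), that is, in Linear Temporal Logic with the triggers operator. As in SAT-based learning, the size of a formula is its number of distinct subformulas and subexpressions. Over any fixed set of at least two propositions, and for $3\le d\le n$, translating nondeterministic B\"uchi automata with $n$ states into formulas of temporal depth at most $d$ has worst-case size $d^{\Theta(n/d)}$. Thus, constant depth costs $2^{\Theta(n)}$, and polynomial size requires linear depth. At depth $n+2$, size $O(n^3)$ suffices. We also prove that $\omega$-regular expressions over three propositions, measured in the same way, can be exponentially smaller than all equivalent core PSL formulas of any depth. The gap is never more than exponential.

The upper bounds come from a translation that replaces determinization by counting. The lower bounds are unconditional. They remove the temporal operators of a formula level by level, using the structure of large subgroups of the symmetric group.
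\end{abstract}

\section{Introduction}

A learner that searches for a smallest formula consistent with its data can only succeed if the property behind the data has a small formula. The choice of a logic for learning is therefore a question of succinctness as much as of expressive power.

Roy, Fisman, and Neider~\cite{RFN} proposed to learn formulas in the core fragment of the Property Specification Language. This fragment, which we simply call PSL, adds to Linear Temporal Logic (LTL) a triggers operator $\rho\mapsto\varphi$ with a regular expression $\rho$. Their first argument for PSL is that it expresses all $\omega$-regular properties. Their algorithm minimizes the number of nodes in the syntax DAG of a formula, and they name $\omega$-regular expressions as a further class of models to be learned.

This leaves open what the expressive power of PSL costs. A trigger only speaks about finite matches, and the fragment has no operator for infinite iteration. The classical way around this is to determinize, which takes exponential size. It is thus not clear whether a PSL learner can compete with learners for automata, nor whether $\omega$-regular expressions have anything to add.

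\textbf{We answer both questions with bounds that are tight up to a constant factor in the exponent.} With size measured on the syntax DAG, and over a fixed set of propositions, we obtain the following picture.
\begin{enumerate}
\item A nondeterministic B\"uchi automaton with $n$ states has an equivalent PSL formula of size $O(n^3)$ and temporal depth at most $n+2$.
\item If the depth is limited to $d$, where $3\le d\le n$, the worst-case size is $d^{\Theta(n/d)}$. The lower bound needs only two propositions and automata in which every state is accepting.
\item For $\omega$-regular expressions of size $s$, the worst-case size of an equivalent PSL formula is $2^{\Theta(s)}$, with no limit on the depth. The lower bound needs three propositions.
\end{enumerate}
Depth three is therefore enough to express everything, while no sublinear depth is enough to do so in polynomial size. The third result shows that \textbf{infinite iteration can save an exponential in exactly the measure that the learner of~\cite{RFN} minimizes}.

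The lower bounds are the main difficulty. A syntax DAG can contain an arbitrary Boolean circuit, and its regular expressions can unfold into exponentially large automata. Our proof does not try to limit what a formula computes on a bounded part of a word. Instead, it constructs a family of infinite words on which the whole formula depends only on such a part, while the property does not.

All proofs that are not in the main text are given in the appendix.

\paragraph*{Related Work}
Three lines of work are close to ours.

The first concerns expressive completeness. Vardi and Wolper~\cite{VW} showed that temporal connectives given by automata with finite, looping, and B\"uchi acceptance lead to the same expressive power. For logics with regular expressions, see Henriksen and Thiagarajan~\cite{HT}, Armoni et al.~\cite{Armoni}, and Lange~\cite{Lange}. The published translations known to us either incur an exponential blow-up, typically through McNaughton's theorem~\cite{McN}, or target a logic with a primitive for infinite iteration, such as that of~\cite{LS}. We know of no earlier lower bound for eliminating this primitive. Translations of counter-free automata into LTL are studied in~\cite{BLS}.

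The second line analyzes run graphs. Our translation refines the fixed-point iteration of Emerson and Lei~\cite{EL}. The idea of bounding the number of rounds by the width of the run graph is taken from Kupferman and Vardi~\cite{KV}. Their rounds remove the vertices with finitely many descendants. Triggers do not provide this operation, and our lower bound shows that it already requires linear depth at polynomial size.

The third line concerns lower bounds. The bounds of~\cite{EZ,GN} apply to regular expressions written out in full, while expressions with sharing are studied in~\cite{GMP}. Our hard property is an infinite-word relative of the path languages of Sakoda and Sipser~\cite{SS}. Removing one level at a time by restricting the input is familiar from circuit complexity~\cite{FSS}. Large subgroups of the symmetric group are a standard tool against symmetric circuits and linear programs, see~\cite{ADO}. We assume no symmetry of the formula: our groups arise from loops in automata.

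\section{Preliminaries}

The logic and its size measure are those of~\cite{RFN}.

\paragraph*{Words and Regular Expressions}
Let $\ap$ be a finite, nonempty set of propositions and $\Sigma=2^\ap$. For $\alpha=a_0a_1\ldots\in\Sigma^\omega$, we write $\alpha[i]=a_i$, $\alpha[i,j)=a_i\ldots a_{j-1}$, and $\alpha[i,\infty)=a_ia_{i+1}\ldots$. An \emph{atomic expression} $\xi$ is a Boolean formula over $\ap$, and it matches the letters that satisfy it. \emph{Regular expressions} are given by
\[ \rho ::= \varepsilon \mid \xi \mid \rho+\rho \mid \rho\rho \mid \rho^\ast \]
and have their usual meaning. An \emph{$\omega$-regular expression} is a finite sum of terms $\rho\tau^\omega$, where $\rho$ and $\tau$ are regular expressions and $\tau$ does not match the empty word.

\paragraph*{Property Specification Language}
Formulas are given by
\[ \varphi ::= p\in\ap \mid \lnot\varphi \mid \varphi\lor\varphi \mid \X\varphi \mid \varphi\U\varphi \mid \rho\mapsto\varphi, \]
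with the other Boolean connectives and constants as abbreviations. The operators $\X$ and $\U$ are those of LTL. We have $\alpha\models\rho\mapsto\varphi$ if $\alpha[i-1,\infty)\models\varphi$ for every $i\ge1$ such that $\alpha[0,i)$ matches $\rho$. We abbreviate
\[ \dia{\rho}\varphi := \lnot\bigl((\rho\,\true)\mapsto\lnot\varphi\bigr). \]
This formula says that, for some $i\ge0$, the prefix $\alpha[0,i)$ matches $\rho$ and $\alpha[i,\infty)\models\varphi$.

The \emph{size} of a formula or expression is the number of its distinct subformulas and subexpressions. Its \emph{length} is the number of nodes of its syntax tree. The \emph{depth} of a formula is the maximal nesting of the temporal operators $\X$, $\U$, and $\mapsto$.

\paragraph*{B\"uchi Automata}
A (nondeterministic) \emph{B\"uchi automaton} has a finite set $Q$ of states, an initial state $q_0$, a set $F\subseteq Q$ of accepting states, and an atomic expression $\xi_{pq}$ for all $p,q\in Q$. It can move from $p$ to $q$ on the letters matching $\xi_{pq}$. It accepts a word if some run from $q_0$ visits $F$ infinitely often. Its \emph{label size} is the number of distinct subexpressions of all $\xi_{pq}$ together. For fixed $\ap$, we may assume that the label size is $O(1)$. By the standard construction, an $\omega$-regular expression of length $n$ has an equivalent automaton with $O(n)$ states and label size $O(n^2)$.

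\section{The Translation Problem}

Fix $\ap$. Let $C(n,d)$ be the least $s$ such that every B\"uchi automaton with $n$ states has an equivalent PSL formula of size at most $s$ and depth at most $d$. Our first result determines this function.

\begin{theorem}\label{thm:tradeoff}
Let $|\ap|\ge2$. There are constants $c_1,c_2>0$ such that, for all $3\le d\le n$,
\[ d^{\,c_1n/d}\le C(n,d)\le d^{\,c_2n/d}. \]
The lower bound holds for automata in which all states are accepting.
\end{theorem}

The second result places no restriction on the depth.

\begin{theorem}\label{thm:omega}
Every $\omega$-regular expression of size $s$ has an equivalent PSL formula of size $2^{O(s)}$. Conversely, for every $b\ge1$ there is an $\omega$-regular expression $E_b$ of size $O(b)$ over three propositions such that every equivalent PSL formula has size greater than $\sqrt{2^b/6}$.
\end{theorem}

Both theorems are proved at the end of Section~\ref{sec:lower}. To state their consequence for learning, recall that a \emph{sample} is a pair of finite, disjoint sets of ultimately periodic words. A model is \emph{consistent} with a sample if it accepts all words of the first set and none of the second.

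\begin{corollary}\label{cor:learning}
\leavevmode
\begin{enumerate}
\item Fix $\ap$. If a sample is consistent with a B\"uchi automaton with $n$ states, or with an $\omega$-regular expression of length $n$, then a smallest consistent PSL formula has size $O(n^3)$.
\item For every $b\ge1$, some sample over three propositions is consistent with an $\omega$-regular expression of size $O(b)$, but with no PSL formula of size at most $\sqrt{2^b/6}$.
\end{enumerate}
\end{corollary}

\section{The Translation Algorithm}\label{sec:upper}

Our translation has a parameter $k$. It works in $\lceil n/k\rceil$ rounds, and its regular expressions follow up to $k$ runs of the automaton at once. It is shown as Algorithm~\ref{alg}, whose notation we explain below.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{A B\"uchi automaton with $n$ states and a number $k\in\{1,\ldots,n\}$}
$a_{0,q}\gets\true$ for all $q\in Q$\;
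\For{$t=1,\ldots,n$, written as $t=rk+j$ with $1\le j\le k$}{
  $\nu_r\gets$ ``at least $rk$ of the formulas $a_{r,q}$, $q\in Q$, are false''\;
  $\chi_S\gets\nu_r\land\bigwedge_{q\in S}a_{r,q}$ for all $S\subseteq Q$ with $|S|=j$\;
  $y_{t,p}\gets\bigvee_{|S|=j}\dia{\rho_{p,S}}\chi_S$ and $f_{t,p}\gets\bigvee_{|S|=j}\dia{\rho^F_{p,S}}\chi_S$ for all $p\in Q$\;
  \lIf{$j=k$}{$a_{r+1,p}\gets f_{t,p}$ for all $p\in Q$}
}
\Return $\bigvee_{t=1}^n\bigvee_{p\in Q}\dia{\rho_{q_0,\{p\}}}\Bigl(y_{t,p}\land\lnot\bigvee_{q\in Q}\dia{\rho_{p,\{q\}}}(y_{t,q}\land\lnot f_{t,q})\Bigr)$\;
\caption{Translation of B\"uchi automata into PSL}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $1\le k\le n$ and $N=\sum_{j=1}^k\binom nj$. Given a B\"uchi automaton with $n$ states and label size $\ell$, Algorithm~\ref{alg} outputs an equivalent formula of size $O(N^3+\ell)$ and depth at most $\lceil n/k\rceil+2$. The formula contains neither $\X$ nor $\U$. For $k=1$, its size is $O(n^3+\ell)$.
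\end{theorem}

\paragraph*{Certificates of Acceptance}
Fix a word $\alpha$. Its \emph{run graph} has the vertex set $V=Q\times\mathbb N$ and an edge from $(p,i)$ to $(q,i+1)$ whenever $\alpha[i]$ matches $\xi_{pq}$. The set $Q\times\{i\}$ is \emph{layer} $i$, and the vertices in $F\times\mathbb N$ are \emph{accepting}. Every vertex counts as its own descendant. A vertex is \emph{good} if it starts a path with infinitely many accepting vertices.

For $Y\subseteq V$, let $\Pre(Y)$ be the set of vertices with a descendant in $Y$. Let $\Pre_F(Y)$ be the set of vertices with a path to $Y$ that contains an accepting vertex before its last vertex. Call the vertices of $Y\setminus\Pre_F(Y)$ \emph{stuck}, and put
\[ \Rec(Y)=\Pre\bigl(Y\setminus\Pre(Y\setminus\Pre_F(Y))\bigr). \]
From a vertex of $Y$ with no stuck descendant, we can pass an accepting vertex and reach another vertex of this kind. Hence, all vertices of $\Rec(Y)$ are good, whatever $Y$ is. The task is to find a few sets $Y$ that together certify every good vertex.

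\paragraph*{Counting in Layers}
We define sets $A_0,A_1,\ldots$ and $Y_1,\ldots,Y_n$, starting with $A_0=V$. Given $A_r$, call a layer \emph{$r$-narrow} if at least $rk$ of its vertices lie outside $A_r$. For $1\le j\le k$, let
\begin{align*}
Y_{rk+j}&=\{v\in V\mid\text{some $r$-narrow layer contains at least $j$ descendants of $v$ that lie in $A_r$}\},\\
A_{r+1}&=\Pre_F(Y_{rk+k}).
\end{align*}

\begin{lemma}\label{lem:good}
The set of good vertices is $\Rec(Y_1)\cup\dots\cup\Rec(Y_n)$.
\end{lemma}

The reason is that every certificate that fails exhibits one more vertex in a common layer, and a layer has only $n$ vertices. Narrowness is tested only at the end of a path. This is essential, because the regular expressions of PSL cannot test formulas along the way.

\paragraph*{Expressions for Paths}
Consider the automaton whose $N$ states are the nonempty sets $S\subseteq Q$ with $|S|\le k$, and in which the transition from $S$ to $S'$ has the label $\bigwedge_{q\in S'}\bigvee_{p\in S}\xi_{pq}$. Let $\rho_{p,S}$ be the regular expression for its paths from $\{p\}$ to $S$ given by the algorithm of McNaughton and Yamada~\cite{MY}. Finally, let
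\[ \rho^F_{p,S}=\sum_{q\in Q}\Bigl(\sum_{f\in F}\rho_{p,\{f\}}\,\xi_{fq}\Bigr)\rho_{q,S}, \]
where an empty sum is the atomic expression $\lnot\true$. With these expressions, the formulas $a_{r,q}$, $y_{t,q}$, and $f_{t,q}$ describe $A_r$, $Y_t$, and $\Pre_F(Y_t)$, respectively. Appendix~\ref{app:upper} proves Lemma~\ref{lem:good} and Theorem~\ref{thm:upper}.

\section{The Lower Bounds}\label{sec:lower}

Algorithm~\ref{alg} makes progress on $k$ states with each level of depth. We now show that no formula of comparable size does substantially better.

\paragraph*{Register Programs}
Write $[m]=\{1,\ldots,m\}$ and fix an integer $T\ge1$. For $m\ge2$, the alphabet $\Gamma_m$ consists of the \emph{copy letter} $c$ and the \emph{permutation letters} $(\pi_1,\ldots,\pi_T)\in\Sym(m)^T$. A \emph{permutation word} is a finite word without $c$. Every finite word has a \emph{value}, which is a map from $[m]$ to $[m]$. The map $\val(c)$ sends $2$ to $1$ and fixes all other points, and
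\[ \val\bigl((\pi_1,\ldots,\pi_T)\bigr)=\pi_1\circ\dots\circ\pi_T,\qquad \val(a_1\ldots a_t)=\val(a_1)\circ\dots\circ\val(a_t). \]
The parameter $T$ only serves to handle sharing inside regular expressions.

We view a word as a program for $m$ registers. Initially, register $j$ holds the number $j$. A letter $a$ simultaneously gives each register $j$ the content of register $\val(a)(j)$. After a word $w$, register $j$ thus holds $\val(w)(j)$. Our hard property says that the number $1$ is never lost:
\[ K_m=\{\beta\in\Gamma_m^\omega\mid 1\text{ is in the image of }\val(w)\text{ for every finite prefix $w$ of }\beta\}. \]
For $m'\le m$, we regard $\Gamma_{m'}$ as a subset of $\Gamma_m$ by letting permutations fix the additional points. Maps from letters to words are extended letter by letter to finite and infinite words.

\paragraph*{Hiding a Program from an Automaton}
Let $\mathcal M$ be a nondeterministic finite automaton over $\Gamma_m$ with a \emph{sink} $\top$, that is, a state that loops on every letter and has no other outgoing transition. For a state $x$, let
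\[ H_x=\{\val(u)\mid u\text{ is a permutation word that labels a path from $x$ to $x$}\}. \]
This is a submonoid of the finite group $\Sym(m)$, and hence a subgroup. Call $x$ \emph{rich} if some path from $x$ to $x$ is labeled by a permutation word that contains every permutation letter.

The next lemma says that, if these groups are large, then $2k$ spare registers suffice to run any program without $\mathcal M$ noticing which one it is.

\begin{lemma}\label{lem:hide}
Let $k\ge2$, $m\ge6k$, and $m'=m-2k$. Suppose that $H_x$ has index less than $\binom mk$ in $\Sym(m)$ for every rich state $x$ of $\mathcal M$. Then there is a word $w\in\Gamma_m^\ast$ such that the map $g\colon\Gamma_{m'}\to\Gamma_m^+$ with $g(a)=wa$ has the following properties.
\begin{enumerate}
\item For all $\beta\in\Gamma_{m'}^\omega$, we have $g(\beta)\in K_m$ if and only if $\beta\in K_{m'}$.
\item For every state $q$, whether $\mathcal M$ can reach $\top$ from $q$ on a prefix of $g(\beta)$ does not depend on $\beta\in\Gamma_{m'}^\omega$.
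\end{enumerate}
\end{lemma}

Intuitively, a rich state can watch fewer than $k$ registers. A number that has been copied into $2k$ registers therefore has an unwatched copy, and loops of $\mathcal M$ can keep moving this copy out of danger. So every path to $\top$ can be turned into one on which no number of $[m']$ is lost. The proof is in Appendix~\ref{app:hide}.

\paragraph*{Removing Temporal Operators}
An \emph{encoding} is a map $h\colon\Gamma_m\to\Sigma^+$. A formula $\varphi$ \emph{decides $K_m$ under $h$} if, for all $\beta\in\Gamma_m^\omega$, we have $h(\beta)\models\varphi$ exactly when $\beta\in K_m$.

Up to negation, every temporal operator of PSL asks whether an automaton can reach a sink. One application of Lemma~\ref{lem:hide} therefore disables one level of operators, at the price of $2k$ registers. Iterating this gives the following lemma, which is proved in Appendix~\ref{app:depth}.

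\begin{lemma}\label{lem:depth}
Let $n\ge2$, and let $\varphi$ be a formula of size $s$ that decides $K_n$ under an encoding $h_0$.
\begin{enumerate}
\item We have $s\ge2$ and $n<6s^2$.
\item Suppose that $T=2s$ and that $h_0(\pi_1,\ldots,\pi_T)=\code(\pi_1)\ldots\code(\pi_T)$ for some map $\code\colon\Sym(n)\to\Sigma^L$. Let $d,k\ge2$ with $4kd\le n$. If $\varphi$ has depth at most $d$, then $8s^4L^2\ge(2d)^k$.
\end{enumerate}
\end{lemma}

\paragraph*{Proofs of the Main Results}
It remains to choose the encodings.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
For the upper bound, apply Theorem~\ref{thm:upper} with $k=\lceil n/(d-2)\rceil$. The depth is at most $d$, and $n/d\le k\le4n/d$. Hence, $N\le(3n/k)^k\le(3d)^{4n/d}\le d^{8n/d}$.

For the lower bound, choose four letters of $\Sigma$ and assign to them four maps on $[n]$: the identity, the transposition $(1\,2)$, the cycle $(1\,2\,\ldots\,n)$, and $\val(c)$. The automaton $\mathcal B_n$ has the states $[n]$, all accepting, and the initial state $1$. On the letter with map $f$, it can move from $i$ to $j$ if $f(j)=i$. It has no other transitions.

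Every permutation is a product of at most $\binom n2$ adjacent transpositions, and each of these is a product of $n+1$ of our maps. Padding with the identity, we obtain for every $\pi\in\Sym(n)$ a word $\code(\pi)$ of length $L=n^3$ whose maps compose to $\pi$.

Let $\varphi$ be equivalent to $\mathcal B_n$, of size $s$ and depth at most $d$. Put $T=2s$, define $h_0$ on permutation letters as in Lemma~\ref{lem:depth}, and let $h_0(c)$ be the fourth letter. The automaton has a run on $h_0(w)$ that ends in $j$ exactly if $\val(w)(j)=1$. By K\"onig's lemma, $\varphi$ decides $K_n$ under $h_0$. In particular, $s\ge2$ and $n<6s^2$.

If $d>n/8$, then $d^{n/d}\le n^8<(6s^2)^8\le s^{40}$. If $d\le n/8$, then $k=\lfloor n/(4d)\rfloor$ satisfies $k\ge2$ and $k\ge n/(6d)$, and Lemma~\ref{lem:depth} gives
\[ d^{n/(6d)}\le(2d)^k\le8s^4n^6<8\cdot6^6s^{16}\le s^{35}. \]
In both cases, $s\ge d^{n/(210d)}$.
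\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:omega}]
An expression of size $s$ has length at most $2^s$. Translating it into an automaton and applying Theorem~\ref{thm:upper} with $k=1$ gives the upper bound.

For the lower bound, let $n=2^b$ and $T=1$. Three propositions provide six letters, which we call $0$, $1$, $\#$, $\$$, $\triangleright$, and $\triangleleft$ and identify with atomic expressions matching them. Let $\bin(j)$ be the $b$-bit representation of $j-1$, and let $x^R$ denote the reversal of $x$. We encode a letter $a\in\Gamma_n$ of value $f$ by the table
\[ h_0(a)=\#\prod_{j=1}^n\bigl({\triangleright}\,\bin(f(j))^R\,\$\,\bin(j)\,{\triangleleft}\bigr). \]
The $j$-th entry of this table has \emph{source} $f(j)$ and \emph{target} $j$. Define
\[ \tau_0={\triangleleft}\,(\lnot\#)^\ast\,\#\,(\lnot\#)^\ast\,{\triangleright},\qquad \tau_{i+1}=0\tau_i0+1\tau_i1,\qquad E_b=\#\,(\lnot\#)^\ast\,{\triangleright}\,0^b\,(\$\,\tau_b)^\omega. \]
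The size of $E_b$ is $O(b)$. The expression $\tau_b$ matches the words $xyx^R$ where $x\in\{0,1\}^b$ and $y$ matches $\tau_0$.

On a word $h_0(a_1a_2\ldots)$, the initial part of $E_b$ selects an entry with source $1$ in the first table. Each iteration then leads from an entry with some target $j$ to an entry with source $j$ in the next table. So $E_b$ matches exactly if there are $j_0=1,j_1,j_2,\ldots$ with $\val(a_i)(j_i)=j_{i-1}$ for all $i\ge1$. By K\"onig's lemma, this means $a_1a_2\ldots\in K_n$. Every formula equivalent to $E_b$ thus decides $K_n$ under $h_0$. By Lemma~\ref{lem:depth}, its size $s$ satisfies $6s^2>2^b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
The first part is Theorem~\ref{thm:upper} with $k=1$. For the second part, there are finitely many formulas over three propositions within the size bound. Each defines an $\omega$-regular language different from that of $E_b$, and so disagrees with $E_b$ on an ultimately periodic word. Take one such word for each formula and classify these words according to $E_b$.
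\end{proof}

\section{Conclusion}

Measured on the syntax DAG, core PSL expresses every B\"uchi automaton with cubic overhead, but in the worst case it needs linear depth to stay polynomial. Between constant and linear depth, the cost is $d^{\Theta(n/d)}$. A learner for PSL thus loses at most a polynomial against automata and against $\omega$-regular expressions written out in full. It can lose an exponential against $\omega$-regular expressions that share subexpressions in the way its own formulas do.

Our lower bounds concern the core fragment and not the full IEEE standard, which has further operators. We have not optimized the constants in the exponents. We also leave open whether an $\omega$-regular expression of length $n$ always has a PSL formula of \emph{length} polynomial in $n$.

\appendix

\section{Correctness of the Translation Algorithm}\label{app:upper}

We first prove the statement about run graphs and then show that the formulas describe the intended sets.

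\begin{proof}[Proof of Lemma~\ref{lem:good}]
We have seen that every $\Rec(Y)$ consists of good vertices. For the converse, note that all sets $A_r$, $Y_t$, and $\Pre_F(Y_t)$ are closed under predecessors. Hence, $Y_{rk+j}\subseteq A_r$ and $A_{r+1}\subseteq A_r$.

Suppose that $v$ is good but lies in none of $\Rec(Y_1),\ldots,\Rec(Y_n)$. Let $G$ be the set of good descendants of $v$. Every vertex of $G$ starts an infinite path within $G$ that has infinitely many accepting vertices. We show by induction that $G\subseteq Y_t$ for $t=1,\ldots,n$, and reach a contradiction at $t=n$. The base case holds because $Y_1=V$.

Assume that $G\subseteq Y_t$, where $t=rk+j$ and $1\le j\le k$. Then $G\subseteq\Pre_F(Y_t)$ as well. Let $y\in G$. Since $y\in Y_t$ and $v\notin\Rec(Y_t)$, the vertex $y$ has a descendant $x\in Y_t\setminus\Pre_F(Y_t)$. By the definition of $Y_t$, some $r$-narrow layer contains distinct descendants $x_1,\ldots,x_j\in A_r$ of $x$. None of them lies in $\Pre_F(Y_t)$, since this set is closed under predecessors. In particular, none lies in $G$.

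The same layer contains a descendant $y'\in G\subseteq A_r$ of $y$. It therefore has at least $rk$ vertices outside $A_r$, and at least $j+1$ descendants of $y$ inside $A_r$. There are three cases.
\begin{itemize}
\item If $t=n$, the layer has at least $n+1$ vertices, which is the desired contradiction.
\item If $t<n$ and $j<k$, the layer shows that $y\in Y_{t+1}$.
\item If $t<n$ and $j=k$, then $A_{r+1}=\Pre_F(Y_t)$. So $x_1,\ldots,x_k\in A_r\setminus A_{r+1}$, and the layer is $(r+1)$-narrow. Since $y'\in G\subseteq A_{r+1}$, we again obtain $y\in Y_{t+1}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first observe that $\alpha[i,i')$ matches $\rho_{p,S}$ exactly if all vertices of $S\times\{i'\}$ are descendants of $(p,i)$. The direction from left to right is an induction on $i'$. For the other direction, choose one path from $(p,i)$ to each of these vertices. The sets of states that these paths occupy in successive layers have at most $k$ elements and form a path from $\{p\}$ to $S$.

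Say that a family $(\psi_q)_{q\in Q}$ \emph{describes} $Y\subseteq V$ if $(q,i)\in Y$ is equivalent to $\alpha[i,\infty)\models\psi_q$. The family $(a_{0,q})$ describes $A_0$. Suppose that $(a_{r,q})$ describes $A_r$, and let $t=rk+j$. Then $\nu_r$ holds at position $i$ exactly if layer $i$ is $r$-narrow. By the observation, $(y_{t,q})$ describes $Y_t$. As $Y_t$ is closed under predecessors, a vertex lies in $\Pre_F(Y_t)$ exactly if it has an accepting descendant with a successor in $Y_t$. Hence, $(f_{t,q})$ describes $\Pre_F(Y_t)$, which is $A_{r+1}$ when $j=k$.

By induction, the output holds on $\alpha$ exactly if $(q_0,0)\in\Rec(Y_t)$ for some $t\le n$. By Lemma~\ref{lem:good}, this means that the automaton accepts $\alpha$.

The formulas $a_{r,q}$ have depth at most $r$. So $y_{t,q}$ and $f_{t,q}$ have depth at most $\lceil n/k\rceil$, and the output adds two levels.

For the size, note that $k\le n\le N$. The labels of the automaton on sets take $\ell+O(Nnk+N^2k)$ nodes. The algorithm of McNaughton and Yamada has $N$ stages, each of which adds $O(1)$ nodes for every pair of states. The expressions $\rho^F_{p,S}$ add $O(n^3+n^2N)$ nodes, because their inner sums are shared. Each $\nu_r$ takes $O(n^2)$ nodes, using the recursion for ``at least $i$ of the first $i'$ formulas are false''. The remaining formulas, including the output, take $O(nN)$ nodes for each $t$. The total is $O(N^3+\ell)$.
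\end{proof}

\section{Proofs Regarding Register Programs}\label{app:hide}

We use the following special case of~\cite[Theorem~5.2B]{DM}.

\begin{fact}\label{fact:index}
Let $k\ge2$ and $m\ge6k$. If a subgroup $H$ of $\Sym(m)$ has index less than $\binom mk$, then there is a set $\Delta\subseteq[m]$ with $|\Delta|<k$ such that $H$ contains every even permutation that fixes $\Delta$ pointwise.
\end{fact}

The other cases of the cited theorem do not arise here. They have degree below $12$, or index $\frac12\binom m{m/2}\ge\binom mk$.

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
We say that a word \emph{leads} from $p$ to $q$ if it labels some path of $\mathcal M$ from $p$ to $q$.

\medskip\noindent\emph{Step 1: Padding.}
Take a word that lists all permutation letters. Let $e$ be a positive power of it such that $\val(e)$ is the identity and the relation ``$e$ leads from $p$ to $q$'' is idempotent. Such a power exists because both values and relations form finite monoids.

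Suppose that $e$ leads from $p$ to $q$. Then so does every positive power of $e$, and for a large power some state repeats between copies of $e$. By idempotence, we obtain a state $x$ such that $e$ leads from $p$ to $x$, from $x$ to $x$, and from $x$ to $q$. This state is rich. By Fact~\ref{fact:index}, there is thus a set $\Delta$ with $|\Delta|<k$ and the following property:
\begin{quote}
$(\ast)$ Every even permutation that fixes $\Delta$ pointwise is the value of a permutation word $u$ such that $eue$ leads from $p$ to $q$.
\end{quote}

Call a word \emph{padded} if it is a concatenation of permutation letters and copies of $ec$. Let $I$ be the set of padded words whose value fixes $[m']$ pointwise. It contains the empty word and is closed under concatenation. Call a state \emph{safe} if no word of $I$ leads from it to $\top$. Words of $I$ lead from safe states only to safe states.

For $i\ne j$, the instruction ``copy register $i$ into register $j$'' is performed by a padded word $a\,ec\,a'$, where $a$ and $a'$ are suitable permutation letters with inverse values. Let $\sigma$ be the padded word that, for $i=1,\ldots,m'$ in turn, copies register $i$ into each of the $2k$ registers $m'+1,\ldots,m$. Then $\val(\sigma)$ fixes $[m']$ pointwise and maps $[m]$ into $[m']$. Moreover, every number in $[m']$ is held by at least $2k$ registers just before the last instruction of its turn.

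\medskip\noindent\emph{Step 2: If $v$ is padded and $\sigma v$ leads from $q$ to $\top$, then $q$ is not safe.}
Write
\[ \sigma v=v_0\,(ec\,v_1)\,(ec\,v_2)\cdots(ec\,v_t) \]
with permutation words $v_i$, and fix a path from $q$ to $\top$ with this label. Let $\Delta_i$ be the set that $(\ast)$ provides for the part of the path reading the $i$-th displayed $e$. Put $D_i=\Delta_i\cup\{2\}$, so that $|D_i|\le k$. We will choose permutation words $u_1,\ldots,u_t$ according to $(\ast)$, where $\val(u_i)$ is even and fixes $D_i$ pointwise. For any such choice,
\[ \tilde v=v_0\,(eu_1ec\,v_1)\,(eu_2ec\,v_2)\cdots(eu_tec\,v_t) \]
is padded and leads from $q$ to $\top$. In both words, we call the $i$-th bracket \emph{step $i$}.

The words $u_i$ are chosen from left to right while we execute $\tilde v$. Call a number in $[m']$ \emph{free at step $i$} if, just before this step, it is held by a register outside $D_i$. Select one such register for each free number. Let $D_i'$ be the set of registers whose contents $v_i$ moves into $D_{i+1}$, with $D'_t=\emptyset$. At least $m-2k=m'$ registers lie outside $D_i\cup D_i'$. The alternating group on $[m]\setminus D_i$ is $m'$-transitive, because it acts on at least $m-k\ge m'+2$ points. We can therefore choose $u_i$ so that it moves all selected contents to registers outside $D_i\cup D_i'$.

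The letter $c$ overwrites only register $2\in D_i$, so the selected contents survive step $i$. For $i<t$, the word $v_i$ leaves them outside $D_{i+1}$. A number that is free at some step is thus free at all later steps and is still present at the end.

We claim that every $j\in[m']$ is free at some step. Suppose not. Then, before every step $i$, all registers holding $j$ lie in $D_i$, so $u_i$ does not change the set of these registers. The effect of any letter on this set depends only on the set itself, and $\val(e)$ is the identity. By induction, the set is the same in the executions of $\tilde v$ and of $\sigma v$ before every step. But before some step of $\sigma$ it has at least $2k$ elements, while $|D_i|\le k$. This is a contradiction.

So all numbers of $[m']$ are present after $\tilde v$. Append a permutation letter that moves a copy of each $j\in[m']$ to register $j$. The result is a word of $I$ that leads from $q$ to $\top$. Hence, $q$ is not safe.

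\medskip\noindent\emph{Step 3: The word $w$.}
Say that $z\in I$ \emph{settles} a state $q$ if $z$ leads from $q$ to $\top$, or if all states to which it leads from $q$ are safe. Appending a word of $I$ preserves this property. If $z$ does not settle $q$, it leads from $q$ to a state that is not safe, and appending a suitable word of $I$ makes it lead to $\top$. Treating the states one after another, we obtain a word $z\in I$ that settles all of them. Let $w=z\sigma e$.

For the second property, write $g(\beta)=z\gamma$. The word $\gamma$ has arbitrarily long prefixes of the form $\sigma v$ with $v$ padded. If $z$ leads from $q$ to $\top$, then $\top$ is reachable from $q$ for every $\beta$. Otherwise, $z$ leads from $q$ only to safe states, and by Step~2 the sink is reachable for no $\beta$.

For the first property, note that $\val(g(a))$ maps $[m]$ into $[m']$ and agrees with $\val(a)$ on $[m']$. Let $\beta=a_1a_2\ldots$, and let $J_t$ be the image of $[m']$ under $\val(a_1\ldots a_t)$. Then the image of $\val(g(a_1\ldots a_t))$ contains $J_t$ and is contained in $J_{t-1}$. Since images only shrink along a word, $g(\beta)\in K_m$ holds exactly if $1\in J_t$ for all $t$, that is, if $\beta\in K_{m'}$.
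\end{proof}

\section{Proofs Regarding the Removal of Temporal Operators}\label{app:depth}

In this section, we prove Lemma~\ref{lem:depth}. Throughout, $\varphi$ is a formula of size $s$.

\paragraph*{Automata for Temporal Operators}
Let $\rho$ be a regular expression in $\varphi$. Unfold it into a tree whose leaves are atomic expressions or $\varepsilon$. Every branch has at most $s$ nodes. The usual \emph{position automaton} of $\rho$~\cite{MY} has an initial state without incoming transitions and one state for each atomic leaf. The transitions into a leaf are labeled by its atomic expression. The automaton has at most $2^s$ states.

\begin{observation}\label{obs:product}
For atomic leaves $p$ and $q$, the set of words that label a path from $p$ to $q$ is a finite union of products of at most $2s$ subexpressions of $\rho$.
\end{observation}

\begin{proof}
For a subtree $\tau$, let $\mathrm{In}_\tau(q)$ be the set of words leading from the initial state of its position automaton to $q$. Let $\mathrm{Out}_\tau(p)$ be the set of words leading from $p$ to a final state. Passing from a subtree to its parent multiplies each of these sets by at most one subexpression: the sibling for a concatenation, and the parent itself for a star. So both sets are products of at most as many subexpressions as there are nodes on the longest branch of $\tau$.

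The words leading from $p$ to $q$ in the automaton of $\tau$ are those that do so in the automaton of a child, together with
\begin{itemize}
\item $\mathrm{Out}_{\tau_1}(p)\,\mathrm{In}_{\tau_2}(q)$, if $\tau=\tau_1\tau_2$ with $p$ in $\tau_1$ and $q$ in $\tau_2$; and
\item $\mathrm{Out}_{\tau_1}(p)\,\tau\,\mathrm{In}_{\tau_1}(q)$, if $\tau=\tau_1^\ast$.
\end{itemize}
At a leaf, there is only the empty product. The claim follows by induction.
\end{proof}

For every subformula $\theta$ whose outermost operator is temporal, we define an automaton $\mathcal N_\theta$ whose transitions are labeled by formulas. It has a sink $\top$ with a loop labeled $\true$. A path with labels $\psi_0,\ldots,\psi_{t-1}$ is \emph{enabled} on $\alpha$ if $\alpha[i,\infty)\models\psi_i$ for all $i<t$. The automaton accepts $\alpha$ if some path from the initial state to $\top$ is enabled.
\begin{itemize}
\item For $\theta=\X\psi$, it is a path of two transitions to $\top$, labeled $\true$ and $\psi$.
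\item For $\theta=\psi_1\U\psi_2$, the initial state has a loop labeled $\psi_1$ and a transition to $\top$ labeled $\psi_2$.
\item For $\theta=\rho\mapsto\psi$, take the position automaton of $\rho$. For every transition from a state $p$ to a final state, with label $\xi$, add a transition from $p$ to $\top$ with label $\xi\land\lnot\psi$.
\end{itemize}
The automaton accepts the models of $\theta$ in the first two cases and the models of $\lnot\theta$ in the third.

\paragraph*{Local Formulas}
Let $h\colon\Gamma_m\to\Sigma^+$ be an encoding. A formula is \emph{$h$-local} if, for every $a\in\Gamma_m$ and every nonempty suffix $y$ of $h(a)$, its truth value on $y\,h(\beta)$ is the same for all $\beta\in\Gamma_m^\omega$.

\begin{observation}\label{obs:local}
\leavevmode
\begin{enumerate}
\item Propositions are $h$-local, and so are Boolean combinations of $h$-local formulas.
\item An $h$-local formula is $(h\circ g)$-local for every $g\colon\Gamma_{m'}\to\Gamma_m^+$.
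\item A formula that decides $K_m$ under $h$ is not $h$-local.
\end{enumerate}
\end{observation}

\begin{proof}
The first two parts are immediate from the definition. For the third, let $a$ and $a'$ be permutation letters whose values are the identity and $(1\,2)$, respectively. The words $a^\omega$ and $aa'ca^\omega$ have the same first letter, but only the former lies in $K_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
For the first part, put $B=4^s$. For the second part, put $B=8s^4L^2$. In both cases, we prove:
\begin{equation}\label{eq:main}
\text{if $d,k\ge2$, $4kd\le n$, and $\varphi$ has depth at most $d$, then } B\ge(2d)^k.
\end{equation}
For the second part, this is the statement itself. The first part follows as well. Indeed, Observation~\ref{obs:local} shows that $\varphi$ is not a proposition, so $s\ge2$. If $4s(s+1)\le n$, then \eqref{eq:main} with $d=s$ and $k=s+1$ gives $4^s\ge4^{s+1}$, which is false. Hence, $n<4s(s+1)\le6s^2$.

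To prove \eqref{eq:main}, assume that $B<(2d)^k$. For $j=0,\ldots,d$ and $m_j=n-2kj$, we construct encodings $h_j\colon\Gamma_{m_j}\to\Sigma^+$ such that
\begin{enumerate}
\item[(i)] $\varphi$ decides $K_{m_j}$ under $h_j$;
\item[(ii)] all subformulas of $\varphi$ of depth at most $j$ are $h_j$-local; and
\item[(iii)] there is a word $u\in\Sigma^\ast$ with $h_j(a)=u\,h_0(a)$ for all $a\in\Gamma_{m_j}$.
\end{enumerate}
The given encoding $h_0$ has these properties. For $j=d$, they contradict the third part of Observation~\ref{obs:local}.

\medskip\noindent\emph{Step 1: The automaton for one level.}
Let $j<d$, and write $h=h_j$ and $m=m_j$. Then $m\ge2kd+2k\ge6k$, and
\[ \binom mk\ge(m/k)^k\ge(2d)^k>B. \]
Let $\mathcal N$ be the union of the automata $\mathcal N_\theta$ for all $\theta$ of depth $j+1$, taken disjoint except for a common sink $\top$. By (ii), all its labels are $h$-local. Define an automaton $\mathcal M$ over $\Gamma_m$ with the same states. It has a transition from $p$ to $q$ on $a$ if some path of length $|h(a)|$ from $p$ to $q$ in $\mathcal N$ is enabled on $h(a)h(\beta)$. By locality, this does not depend on $\beta$.

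\medskip\noindent\emph{Step 2: For every rich state $x$ of $\mathcal M$, the index of $H_x$ is at most $B$.}
This is clear for $x=\top$. Otherwise, fix a loop at $x$ that witnesses richness. It stays among the non-sink states of a single $\mathcal N_\theta$. For every permutation letter $a$, fix a transition on this loop that reads $a$, say from $p_a$ to $q_a$.

Suppose that $A$ is a set of permutation letters that differ only in one fixed coordinate. Suppose also that, for some $a\in A$, every letter of $A$ leads from $p_a$ to $q_a$. Substituting these letters into the loop gives $|A|$ loops with distinct values, so $|H_x|\ge|A|$. It thus suffices to find such a set with $|A|\ge m!/B$.

If $\mathcal N_\theta$ has $S$ non-sink states, then at least $m!/S^2$ of the letters $(\pi,\mathrm{id},\ldots,\mathrm{id})$ have the same pair $(p_a,q_a)$. Since $S\le2^s$, this settles the case $B=4^s$. For $\X$ and $\U$ we have $S\le2$, which settles these operators for both values of $B$.

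There remains the case that $\theta$ is a trigger and $B=8s^4L^2$, where $T=2s$. Between non-sink states, $\mathcal N_\theta$ is the position automaton. The state $p_a$ lies on a loop and is therefore a leaf. By (iii), there is a leaf $p'_a$ such that $u$ leads from $p_a$ to $p_a'$ and $h_0(a)$ leads from $p'_a$ to $q_a$. By Observation~\ref{obs:product}, we can write $h_0(a)=y_1\ldots y_t$ with $t\le2s$ such that each $y_i$ matches a subexpression $\tau_i$, and every word matching $\tau_1\ldots\tau_t$ leads from $p'_a$ to $q_a$.

This factorization has fewer than $T$ cuts. So one of the $T$ blocks $\code(\pi_r)$ of $h_0(a)$ lies entirely within one factor $y_i$. Choose such $r$ and $i$. The \emph{type} of $a$ consists of $r$, the subexpression $\tau_i$, and the first and last position of $y_i$ in $h_0(a)$. There are at most $T\cdot s\cdot(TL)^2=B$ types, so at least $(m!)^T/B$ letters share one type. Grouping them by their coordinates other than $r$, we find a set $A$ of at least $m!/B$ letters of the same type that differ only in coordinate $r$.

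Fix $a\in A$. For every $a'\in A$, the word $h_0(a')$ arises from $h_0(a)$ by replacing $y_i$ with a word that also matches $\tau_i$. It therefore leads from $p_a'$ to $q_a$, and so $a'$ leads from $p_a$ to $q_a$ in $\mathcal M$. Thus, $A$ is as required.

\medskip\noindent\emph{Step 3: The next encoding.}
By Steps~1 and~2, Lemma~\ref{lem:hide} applies to $\mathcal M$. Let $g(a)=wa$ be the resulting map, and put $h_{j+1}=h\circ g$. Property (i) follows from the first property of $g$. Property (iii) holds with the word $h(w)u$.

For (ii), the subformulas of depth at most $j$ and the labels of $\mathcal N$ are $h_{j+1}$-local by Observation~\ref{obs:local}. Let $\theta$ have depth $j+1$ and a temporal outermost operator, and let $y$ be a nonempty suffix of some $h_{j+1}(a)$. Let $Z$ be the set of states of $\mathcal N_\theta$ reached from the initial state by paths of length $|y|$ that are enabled on $y\,h_{j+1}(\beta)$. Since the labels are local, $Z$ does not depend on $\beta$.

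Now $\mathcal N_\theta$ accepts $y\,h_{j+1}(\beta)=y\,h(g(\beta))$ exactly if $\mathcal M$ can reach $\top$ from some state of $Z$ on a prefix of $g(\beta)$. By the second property of $g$, this does not depend on $\beta$ either. So $\theta$ is $h_{j+1}$-local. The remaining subformulas of depth $j+1$ are Boolean combinations of formulas already treated. This establishes (ii) and completes the proof.
\end{proof}

\end{document}
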